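# Semantics versus Compilation: A Dichotomy for Orderly Semantics of Programs with Generalized Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregates, external atoms and other generalized atoms are commonly interpreted in Answer Set Programming by the FLP semantics. This semantics leaves some reasonable non-convex programs without answer sets, and more permissive alternatives have been proposed. We determine the cost of such a repair for finite propositional programs. We call a semantics *orderly* if it obeys six principles that hold for FLP. The decisive one says that adding rules whose bodies and heads are true in an answer set, to the rules that fire in it, leaves this or a smaller answer set. We prove that an orderly semantics that admits even one non-FLP answer set, for even one program, is PSPACE-hard. If it is also invariant under two simplifications involving Horn rules, it must be the chain semantics. It follows that FLP is the greatest orderly and invariant semantics whose answer sets are supported. We also show that each additional non-convex generalized atom raises the complexity of the chain semantics by one level of the polynomial hierarchy. Finally, no orderly semantics that exceeds FLP compiles into FLP in polynomial time unless PSPACE $=\Sigma^P_2$. For compilations that treat external atoms as black boxes, we prove an unconditional exponential lower bound.

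## Introduction

Practical languages for Answer Set Programming (ASP) allow rule bodies that test a whole set of atoms, such as aggregates and calls to external sources. These constructs are known as generalized atoms. Their best known interpretations are the FLP semantics (Faber, Pfeifer, and Leone 2011) and the more restrictive PSP semantics (Pelov, Denecker, and Bruynooghe 2007; Son and Pontelli 2007).

Alviano and Faber (2014; 2015) argued that even FLP rejects too much. Their example is the program

$$a\leftarrow \mathit{COUNT}(\{a,b\})\neq 1\qquad b\leftarrow \mathit{COUNT}(\{a,b\})\neq 1 .$$

One round of rule applications leads from $\emptyset$ to the fixpoint $\{a,b\}$. FLP rejects this model because of the smaller models $\{a\}$ and $\{b\}$, which it rejects as well. Alviano and Faber pursued two goals: a semantics free of this anomaly, and a compact compilation into standard programs. Their supportedly stable (SFLP) semantics accepts $\{a,b\}$ and stays within $\Sigma^P_2$. It is sensitive to rules such as $a\leftarrow a$, and they asked for a variant that is not.

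Both goals have since been pursued separately. For FLP, compilations are known for the common aggregates (Alviano, Faber, and Gebser 2015) and for external atoms described by support sets (Redl 2019). On the semantic side, Alviano and Faber (2019) proposed the recursively defined chain answer sets. Each of these works concerns particular semantics, and so does not tell us whether a better definition could achieve both goals.

In this paper we address that question for a whole class of semantics. We state six principles, all true of FLP, and call a semantics orderly if it satisfies them. We call it robust if it ignores rules entailed by the Horn part of a program, as well as the introduction of a second name for an atom. Our results are as follows.

1. An orderly semantics either yields only FLP answer sets or is PSPACE-hard (Theorem 4). A single additional answer set forces it to simulate the entire chain semantics (Theorem 1).
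2. Exactly two orderly and robust semantics contain FLP: FLP itself and the chain semantics. The latter has unsupported answer sets (Theorem 2 and Corollary 1).
3. The chain semantics is PSPACE-complete as soon as copies of any one non-convex generalized atom are available (Theorem 3). With a fixed number $k\ge 1$ of non-convex generalized atoms it is $\Sigma^P_{k+2}$-complete, or $\Sigma^P_{k+1}$-complete without disjunction (Theorem 6).
4. Compiling an orderly semantics that exceeds FLP into FLP or SFLP requires exponentially many atoms or external calls if external atoms are black boxes (Theorem 7).

SFLP escapes the first result because it violates one of the six principles. We show that the original anomaly reappears under SFLP for three copies of the program above and two facts.

The next section fixes the language and recalls the existing semantics. We then introduce orderly semantics and establish their properties. A section on compilation follows, and the conclusion discusses further related work.

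## Syntax and Existing Semantics

### Syntax

Fix a countably infinite set of propositional atoms. An *interpretation* is a finite set of atoms, and $\subset$ denotes proper inclusion. A *generalized atom* $A$ consists of a finite domain $D_A$ of atoms and a Boolean function on the subsets of $D_A$. We write $I\models A$ if this function is true on $I\cap D_A$. We call $A$ *convex* if $I\subset J\subset K$, $I\models A$ and $K\models A$ imply $J\models A$.

Conjunctions of literals $a$ and ${\sim}a$ are convex generalized atoms. We abbreviate the non-convex generalized atom $\mathit{COUNT}(\{u,v\})\ne1$ by $u\equiv v$.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$. Its head $H(r)$ is a finite set of atoms, read as a disjunction, and its body $B(r)$ is a generalized atom. A rule is *Horn* if it has at most one head atom and its body is a conjunction of atoms. A *program* is a finite set of rules. It is *disjunction-free* if every head has at most one atom. The set $At(P)$ consists of the atoms in the heads and body domains of $P$. In complexity statements, generalized atoms are given as Boolean circuits.

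### FLP, SFLP and Chain Semantics

An interpretation $I$ is a *model* of $P$, written $I\models P$, if $H(r)\cap I\neq\emptyset$ for every $r\in P$ with $I\models B(r)$. The *reduct* is $P^I=\{r\in P\mid I\models B(r)\}$. A model $I$ is *supported* if every $a\in I$ has a rule $r\in P^I$ with $H(r)\cap I=\{a\}$.

We say that $I$ *confirms* $P$ if $I\models P$ and $P^I=P$, that is, if all bodies and all heads are true in $I$. Every model $I$ of $P$ confirms $P^I$.

**Definition 1 (FLP and SFLP Answer Sets).** $I\in FLP(P)$ if $I$ is a model of $P$ and no $J\subset I$ is a model of $P^I$. Replacing both occurrences of "model" by "supported model" defines $SFLP(P)$.

**Definition 2 (Chain Answer Sets).** By recursion on $|I|$, let $I\in CH(P)$ if $I$ is a model of $P$ and no $J\subset I$ belongs to $CH(P^I)$. Similarly, let $I\in CH_s(P)$ if $I$ is a supported model of $P$ and no $J\subset I$ belongs to $CH_s(P^I)$.

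This recursion is due to Alviano and Faber (2019), who also study its complexity. We restate it from memory, as the full text was not at hand. We recall a PSPACE upper bound from that work and know of no matching lower bound. No proof below depends on it.

Clearly $FLP(P)\subseteq CH(P)$. FLP answer sets are supported, since a rule of $P^I$ that is violated by $I\setminus\{a\}$ supports $a$.

**Example 1.** Consider the programs

$$\begin{aligned}
P_1&=\{a\leftarrow a\equiv b;\ \ b\leftarrow a\equiv b\},\\
P_2&=\{a\leftarrow a\equiv s;\ \ s\leftarrow a\equiv s;\ \ b\leftarrow b\equiv t;\ \ t\leftarrow b\equiv t\},\\
P_3&=P_1\cup P_2\cup\{s\leftarrow;\ \ t\leftarrow\},\\
P_4&=\{b\leftarrow a\equiv b\}.
\end{aligned}$$

Program $P_1$ is the one from the introduction, and $P_2$ consists of two independent copies of it.

Over its own atoms, $P_3$ has the models $\{a,s,t\}$, $\{b,s,t\}$ and $\{a,b,s,t\}$, all supported. The reducts for the first two omit $P_1$ and have the supported model $\{s,t\}$. So these two are not SFLP answer sets, and yet they inhibit the third. Hence $SFLP(P_3)=\emptyset$, although one round of rule applications leads from $\emptyset$ to the fixpoint $\{a,b,s,t\}$.

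The models of $P_4$ are $\{a\}$, $\{b\}$ and $\{a,b\}$. The first two have empty reducts, so only the third is a chain answer set. It contains $a$, which occurs in no head. Table 1 lists all answer sets.

| | $FLP$ | $SFLP$ | $CH_s$ | $CH$ |
|---|---|---|---|---|
| $P_1$ | none | $\{a,b\}$ | $\{a,b\}$ | $\{a,b\}$ |
| $P_2$ | none | $\{a,b,s,t\}$ | $\{a,b,s,t\}$ | $\{a,b,s,t\}$ |
| $P_3$ | none | none | $\{a,b,s,t\}$ | $\{a,b,s,t\}$ |
| $P_4$ | none | none | none | $\{a,b\}$ |

*Table 1: Answer sets of the programs in Example 1.*

It will be convenient to unfold the recursion in Definition 2.

**Definition 3 (Chains).** If $I_0\models P$, then $(I_0)$ is a *chain* of $P$. The *surviving rules* of a chain $(I_0,\dots,I_j)$ are those in $P^{I_0}\cap\dots\cap P^{I_j}$. If $K\subset I_j$ satisfies the surviving rules, then $(I_0,\dots,I_j,K)$ is a chain, called an *extension* of $(I_0,\dots,I_j)$. A chain is *undefeated* if none of its extensions is undefeated.

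**Lemma 1.** *Let $P$ be a program.*

1. *$I\in CH(P)$ iff $(I)$ is an undefeated chain.*
2. *$I\in FLP(P)$ iff $(I)$ is a chain without extensions.*
3. *Every member of a chain satisfies all Horn rules of $P$.*

*Proof.* Definition 2 gives $K\in CH(Q)$ iff $K\in CH(Q^K)$. The last member $I_j$ of a chain confirms the set $Q$ of surviving rules, and the extension by $K$ has surviving rules $Q^K$. By induction on $|I_j|$, the chain is therefore undefeated iff $I_j\in CH(Q)$. This proves item 1. Item 2 restates Definition 1. For item 3, a Horn rule that has not survived has a false body in some member of the chain, and hence in all subsets of that member. ∎

## Orderly Semantics

A *semantics* $S$ assigns to every program $P$ a set $S(P)$ of models of $P$, each contained in $At(P)$. It *exceeds FLP* if $S(P)\not\subseteq FLP(P)$ for at least one $P$. We do not assume that it contains FLP.

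**Definition 4 (Orderly Semantics).** A semantics $S$ is *orderly* if it satisfies the following principles.

- **(O1) Renaming.** $S(\sigma P)=\{\sigma I\mid I\in S(P)\}$ for every permutation $\sigma$ of the atoms.
- **(O2) Facts.** $S(\{a\leftarrow{}\mid a\in I\})=\{I\}$ for every interpretation $I$.
- **(O3) Independence.** If $At(P)\cap At(Q)=\emptyset$, then $S(P\cup Q)=\{I\cup J\mid I\in S(P),\ J\in S(Q)\}$.
- **(O4) Reduct.** $I\in S(P)$ iff $I\in S(P^I)$.
- **(O5) Minimality.** If $I$ confirms $P$ and $I\in S(P)$, then no $J\subset I$ belongs to $S(P)$.
- **(O6) Weak persistence.** If $I\in S(P)$, $P\subseteq Q$ and $I$ confirms $Q$, then some $J\subseteq I$ belongs to $S(Q)$.

Principle (O4) says that rules with false bodies have no bearing on a candidate. Principle (O5) is weaker than the usual requirement that answer sets form an antichain.

Principle (O6) is a restricted form of the objection to FLP raised above. Suppose that $I$ has been accepted, and that we add rules which fire in $I$ and conclude only what $I$ already satisfies. Then $I$ may give way to a smaller answer set, but it may not be lost merely because of models that the semantics itself rejects.

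FLP satisfies (O6) with $J=I$. That stronger form leaves no room for any repair.

**Proposition 1.** *If $S$ satisfies (O2), (O4), (O5), and (O6) with $J=I$, then $S$ does not exceed FLP.*

*Proof.* Suppose that $I\in S(P)$ and that $K\subset I$ is a model of $P^I$. Let $Q$ consist of $P^I$ and the facts for the atoms in $K$. Since $I\in S(P^I)$ and $I$ confirms $Q$, we have $I\in S(Q)$. Since $K$ confirms $Q^K$, which includes these facts, we have $K\in S(Q^K)$ and thus $K\in S(Q)$. This contradicts (O5). ∎

We next turn to sensitivity to tautologies. Taken literally, it is easy to avoid: delete all tautological rules before applying the semantics. This achieves little, because $a\leftarrow a\equiv s$ acts like $a\leftarrow a$ whenever $s$ is a fact. We therefore ask for invariance relative to the Horn rules of the program.

**Definition 5 (Robust Semantics).** A semantics $S$ is *robust* if it satisfies the following principles.

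- **(R1) Redundancy.** If every model of the Horn rules of $P$ satisfies $r$, then $S(P\cup\{r\})=S(P)$.
- **(R2) Synonyms.** If $p\in At(P)$ and $q\notin At(P)$, then $S(P\cup\{p\leftarrow q;\ q\leftarrow p\})$ results from $S(P)$ by adding $q$ to the members that contain $p$.

When the two rules in (R2) are added, we say that $q$ is made a *synonym* of $p$.

**Proposition 2.** *$FLP$, $CH$ and $CH_s$ are orderly semantics. $FLP$ and $CH$ are robust.*

*Proof.* We first check that answer sets lie within $At(P)$. For $FLP$ and $CH_s$ this follows from supportedness. Suppose that $I\in CH(P)$ and $I'=I\cap At(P)\subset I$. Then $I'$ confirms $P^I$, so $I'$ or one of its proper subsets is in $CH(P^I)$, a contradiction.

Principles (O1), (O2), (O4) and (O5) are immediate from the definitions. For $FLP$, (O6) holds with $J=I$ because models of $Q$ are models of $P$. Principle (O3) holds because a subset of $I\cup J$ satisfies $P^I\cup Q^J$ iff its two parts satisfy $P^I$ and $Q^J$.

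Let $S$ be $CH$ or $CH_s$. Call $I$ *eligible* for $P$ if it is a model, respectively a supported model, of $P$. By Definition 2, if $I$ is eligible for $P$, then $S(P^I)$ contains a subset of $I$. Adding rules confirmed by $I$ preserves eligibility, and (O6) follows.

For (O3), fix disjoint sets $V$ and $V'$ of atoms. Let $P,I$ range over programs and interpretations on $V$, and $Q,J$ over those on $V'$. We show by induction on $|I\cup J|$ that $I\cup J\in S(P\cup Q)$ iff $I\in S(P)$ and $J\in S(Q)$. The union is eligible iff both parts are, so assume that they are.

- If $I\cup J\notin S(P\cup Q)$, some $I'\cup J'\subset I\cup J$ lies in $S(P^I\cup Q^J)$. By induction, $I'\in S(P^I)$ and $J'\in S(Q^J)$. One of the two inclusions is proper, so $I\notin S(P)$ or $J\notin S(Q)$.
- If, say, $I\notin S(P)$, choose $I'\subset I$ in $S(P^I)$ and $J'\subseteq J$ in $S(Q^J)$. By induction, $I'\cup J'\in S(P^I\cup Q^J)$, so $I\cup J\notin S(P\cup Q)$.

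Robustness follows from Lemma 1. In (R1), the programs $P$ and $P\cup\{r\}$ have the same chains. In (R2), the chains of the larger program arise from the chains of $P$ that avoid $q$ by adding $q$ wherever $p$ occurs. ∎

SFLP satisfies (O1)–(O5) by the same arguments as FLP. Programs $P_2\subseteq P_3$ show that it violates (O6).

## Properties

### One Additional Answer Set Suffices

Let $S$ be an orderly semantics that exceeds FLP, and choose $W$ and $U$ with $U\in S(W)\setminus FLP(W)$. By (O4) we may replace $W$ by $W^U$, so that $U$ confirms $W$. Since $U\notin FLP(W)$, there is a model $L\subset U$ of $W$. Fix an atom $d\in U\setminus L$.

We use $W$ as a switch with positions $L$ and $U$. Both positions satisfy $W$, so the switch does not force $d$. Yet $S$ regards $d$ as justified in position $U$. We attach one such switch to every atom of a given program.

**Definition 6.** Let $P$ be a program. For each $p\in At(P)$, obtain $W_p,U_p,L_p$ from $W,U,L$ by renaming $d$ to $p$ and all other atoms to fresh ones, different for different $p$. Let $N$ consist of the following Horn rules, for each $p\in At(P)$:

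$$\begin{aligned}
&q\leftarrow && \text{for } q\in L_p,\\
&p\leftarrow q\qquad q\leftarrow p && \text{for } q\in U_p\setminus(L_p\cup\{p\}),\\
&\leftarrow q && \text{for } q\in At(W_p)\setminus U_p .
\end{aligned}$$

Put $G=N\cup\bigcup_p W_p$ and $P^*=P\cup G$. For $I\subseteq At(P)$, put

$$I^*=\bigcup_{p\in I}U_p\ \cup\bigcup_{p\in At(P)\setminus I}L_p .$$

As $W$ is fixed, $P^*$ has size linear in that of $P$ and is computable in polynomial time. Note that $I^*\cap At(P)=I$.

**Example 2.** If $\{a,b\}\in S(P_1)$, we can take $W=P_1$, $U=\{a,b\}$, $L=\{b\}$ and $d=a$. Then $N$ contains only facts, and $P_1^*$ is $P_3$.

**Theorem 1 (Simulation).** *Let $S$ be an orderly semantics that exceeds FLP. For every program $P$,*

$$S(P^*)=\{I^*\mid I\in CH(P)\}.$$

*Proof.* We begin with two observations.

(a) The models of $N$ within $At(P^*)$ are exactly the sets $I^*$. Every model of $N$ satisfies $G$, because its restriction to $At(W_p)$ is $L_p$ or $U_p$.

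(b) If $J\subseteq I$, then $G^{J^*}\subseteq G^{I^*}$. For rules in $N$ this holds because $J^*\subseteq I^*$. If $p\in I$, all bodies of $W_p$ are true in $I^*$. If $p\notin I$, then $I^*$ and $J^*$ agree on $At(W_p)$.

By (a), it suffices to prove the following for all $Q\subseteq P$ and $I\subseteq At(P)$:

$$I^*\in S(Q\cup G)\quad\text{iff}\quad I\in CH(Q).$$

We use induction on $|I|$. If $I\not\models Q$, both sides are false. Otherwise $I^*$ confirms

$$Q'=(Q\cup G)^{I^*}=Q^I\cup G^{I^*}.$$

We claim that

$$S(Q')\text{ contains a subset of } I^*. \tag{$*$}$$

Indeed, $Q'$ includes $W_p$ for every $p\in I$, and the facts for $L_p$ for every $p\in At(P)\setminus I$. These programs have pairwise disjoint atoms. By (O1)–(O3), $I^*$ is an answer set of their union under $S$. Hence (O6) gives $(*)$.

By (O4), $I^*\in S(Q\cup G)$ iff $I^*\in S(Q')$. By (O5) and $(*)$, this holds iff no proper subset of $I^*$ belongs to $S(Q')$.

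A proper subset of $I^*$ that satisfies $Q'$ satisfies all of $N$, since Horn bodies that are false in $I^*$ remain false in it. By (a), it has the form $J^*$ with $J\subset I$. Conversely, $J\subset I$ implies $J^*\subset I^*$. For every $J\subset I$, observation (b) gives

$$(Q')^{J^*}=(Q^I)^J\cup G^{J^*}=(Q^I\cup G)^{J^*}.$$

Applying (O4) twice and then the induction hypothesis, we get

$$J^*\in S(Q')\iff J^*\in S(Q^I\cup G)\iff J\in CH(Q^I).$$

Thus $I^*\in S(Q\cup G)$ iff no $J\subset I$ belongs to $CH(Q^I)$, that is, iff $I\in CH(Q)$. ∎

For a robust semantics, the switches can be removed again.

**Theorem 2 (Uniqueness).** *The only orderly and robust semantics that exceeds FLP is $CH$.*

*Proof.* $CH$ has these properties by Proposition 2 and Example 1. Let $S$ have them too, and let $P$ be any program. By observation (a) and repeated use of (R1), $S(P^*)=S(P\cup N)$.

We now build $P\cup N$ from $P$. Adding the synonym rules extends the answer sets as described in (R2). Adding the facts puts all sets $L_p$ into every answer set, by (O2) and (O3). Adding the constraints $\leftarrow q$ changes nothing. An interpretation containing such a fresh $q$ is an answer set neither before nor after, and any other interpretation keeps its reduct, so (O4) applies.

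Hence $S(P^*)=\{I^*\mid I\in S(P)\}$. Since $I\mapsto I^*$ is injective, Theorem 1 yields $S(P)=CH(P)$. ∎

**Corollary 1.** *Exactly two orderly and robust semantics contain FLP, namely $FLP$ and $CH$. Moreover, $FLP$ is the greatest orderly and robust semantics all of whose answer sets are supported.*

*Proof.* Combine Proposition 2 and Theorem 2, and recall that the chain answer set of $P_4$ is unsupported. ∎

If $\{a,b\}\in S(P_1)$, the proof of Theorem 2 does not need (R2), by Example 2. So no orderly semantics accepts this model, satisfies (R1), and has only supported answer sets.

### Computational Complexity

We now show that chains can evaluate quantified Boolean formulas. Let $X_0,\dots,X_m$, with $m\geq1$, be disjoint finite sets of variables, and let $\varphi$ be a CNF over their union. Define

$$\Psi_m=\exists X_m\,\varphi,\qquad \Psi_i=\exists X_i\,\neg\Psi_{i+1}\quad(0\le i<m).$$

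Deciding $\Psi_0$ is PSPACE-complete, even if $X_0=\emptyset$. For fixed $m$ and arbitrary $X_0$ it is $\Sigma^P_{m+1}$-complete. Both statements hold for 3CNF (Stockmeyer 1976; Wrathall 1976).

Let $\langle u,v\rangle$ denote a generalized atom with domain $\{u,v\}$ that is true on $\emptyset$ and $\{u,v\}$ and false on $\{u\}$. Its value on $\{v\}$ is arbitrary, so $u\equiv v$ is one choice.

The program $P_\Psi$ has atoms $x,\bar x$ for each variable $x$, and clock atoms $c_1,\dots,c_m$. For a literal $\ell$, let $\bar\ell$ be $\bar x$ if $\ell=x$, and $x$ if $\ell=\neg x$. The rules are:

$$\begin{aligned}
&(1)\quad x\leftarrow{\sim}\bar x\qquad \bar x\leftarrow{\sim}x\qquad \leftarrow x,\bar x && x\in X_0\\
&(2)\quad \leftarrow{\sim}c_1\\
&(3)\quad x\leftarrow c_i\qquad \bar x\leftarrow c_i\qquad c_i\leftarrow x,\bar x && x\in X_i,\ 1\le i\le m\\
&(4)\quad x\leftarrow\langle\bar x,c_i\rangle\qquad \bar x\leftarrow\langle x,c_i\rangle && x\in X_i,\ 1\le i\le m\\
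&(5)\quad c_{i+1}\leftarrow c_i && 1\le i<m\\
&(6)\quad c_i\leftarrow\langle c_{i+1},c_i\rangle && 1\le i<m\\
&(7)\quad c_m\leftarrow\bar\ell_1,\dots,\bar\ell_h && \ell_1\vee\dots\vee\ell_h\text{ a clause of }\varphi
\end{aligned}$$

Rules (3) and (7) use the saturation technique of Eiter and Gottlob (1995). Rules (4) adapt the simulation of disjunction by non-convex bodies of Alviano and Faber (2013). The alternation comes from rule (6). It prevents $c_i$ and $c_{i+1}$ from being removed in the same step, and it disappears once $c_i$ alone has been removed.

A *$j$-assignment* is a truth assignment $\alpha$ to $X_0\cup\dots\cup X_j$, which for $j=m$ must also satisfy $\varphi$. It is represented by

$$M(\alpha)=\{x\mid\alpha(x)=1\}\cup\{\bar x\mid\alpha(x)=0\}\cup\bigcup_{i>j}\bigl(\{c_i\}\cup\{x,\bar x\mid x\in X_i\}\bigr).$$

We call the atoms in the first two sets *chosen*.

**Lemma 2.** *$CH(P_\Psi)$ consists of the sets $M(\alpha)$ for the $0$-assignments $\alpha$ that satisfy $\neg\Psi_1$. In particular, $CH(P_\Psi)\ne\emptyset$ iff $\Psi_0$ is true. Moreover:*

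1. *The same holds if rules (4) are replaced by $x\vee\bar x\leftarrow$.*
2. *Let $E$ be a generalized atom with $D_E\subseteq X_m$ and $D_E\models E$. If $c_m\leftarrow E$ is added, the same holds with $\varphi\wedge\neg E$ in place of $\varphi$ in the definition of $\Psi_m$.*

*Proof.* We show that the chains within $At(P_\Psi)$ are exactly the sequences $(M(\alpha_0),\dots,M(\alpha_j))$ with $j\le m$, where each $\alpha_i$ is an $i$-assignment extending its predecessor.

By (2), (5) and (3), a model contains all clock atoms and both atoms of every variable outside $X_0$. By (1), it contains exactly one atom of every variable in $X_0$. Conversely, every such set is a model. So the models are the sets $M(\alpha_0)$.

Now consider a chain of the stated form that ends in $M(\alpha_j)$. By Lemma 1, any extension must satisfy all Horn rules. The surviving non-Horn rules are the following.

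- For each variable in $X_0\cup\dots\cup X_j$, the rule of (1) or (4) whose head is chosen survives. Its body is true in every subset of $M(\alpha_j)$. For instance, if $x\in X_i$ with $i\ge1$ is chosen, then $\bar x$ and $c_i$ are both true before step $i$ and both false from then on. The opposite rule has a false body at step $i$.
- All rules (4) and (6) with $i>j$ survive. Rule (6) with $i\le j$ has a false body at step $i$.

Let $K\subset M(\alpha_j)$ extend the chain. Then $K$ contains all chosen atoms, which is impossible if $j=m$. So let $j<m$.

If $c_{j+1}\in K$, then (5) and (3) give $K=M(\alpha_j)$. Hence $c_{j+1}\notin K$. For $x\in X_{j+1}$, the set $K$ then contains at most one of $x,\bar x$ by (3), and at least one by (4). If $j+1<m$, rule (6) forces $c_{j+2}\in K$, and with it all atoms of the later blocks. If $j+1=m$, rules (7) force the assignment to satisfy $\varphi$. In both cases $K=M(\alpha_{j+1})$ for a $(j+1)$-assignment extending $\alpha_j$.

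Conversely, each such $M(\alpha_{j+1})$ is a proper subset of $M(\alpha_j)$ and satisfies the Horn rules. The surviving non-Horn rules with false heads are one rule (4) for each $x\in X_{j+1}$, and rule (6) for $i=j+1$ if it exists. Their bodies are false. This completes the description of the chains.

A chain ending in $M(\alpha_m)$ has no extension and is undefeated. By downward induction on $j<m$, a chain ending in $M(\alpha_j)$ is undefeated iff $\alpha_j$ satisfies $\neg\Psi_{j+1}$. The main claim follows by Lemma 1.

For item 1, the rules $x\vee\bar x\leftarrow$ always survive. They have the two effects of (4) used above: they retain chosen atoms and require one atom of each pair. Every $M(\alpha)$ satisfies them.

For item 2, the body $E$ and the head $c_m$ are true in every $M(\alpha_j)$ with $j<m$. The new rule therefore survives until the last step, where it excludes exactly the assignments satisfying $E$. ∎

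**Theorem 3.** *Deciding $CH(P)\ne\emptyset$ and deciding $I\in CH(P)$ are PSPACE-complete. For every fixed non-convex generalized atom $A$, hardness holds for disjunction-free programs whose bodies are conjunctions of literals or renamed copies of $A$.*

*Proof.* The recursion in Definition 2 has depth at most $|I|$ and can be evaluated in polynomial space. Hardness of existence follows from Lemma 2. If $X_0=\emptyset$, there is only one candidate $M(\alpha_0)$, so checking is hard as well.

Given $A$, choose $K_1\subset K_2\subset K_3\subseteq D_A$ on which $A$ is true, false and true, respectively. Replace each body $\langle u,v\rangle$ by a copy of $A$ on fresh atoms. In this copy, make the atoms of $K_1$ facts, those of $K_2\setminus K_1$ synonyms of $u$, and those of $K_3\setminus K_2$ synonyms of $v$. Forbid the remaining ones by constraints.

On models of these Horn rules, the copy computes a function of $u$ and $v$ with the three values required of $\langle u,v\rangle$. By Lemma 1, the chains of the new program are those of $P_\Psi$ for this choice of $\langle u,v\rangle$, with the new atoms filled in. ∎

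We can now prove the main result.

**Theorem 4 (Dichotomy).** *Let $S$ be an orderly semantics. Either $S(P)\subseteq FLP(P)$ for all $P$, or deciding $S(P)\neq\emptyset$ and deciding $I\in S(P)$ are both PSPACE-hard. In the second case, hardness holds for body domains bounded by a constant depending only on $S$.*

*Proof.* Suppose that $S$ exceeds FLP, and take $\varphi$ in 3CNF. By Theorem 1 and Lemma 2, $S(P_\Psi^*)\ne\emptyset$ iff $\Psi_0$ is true. If $X_0=\emptyset$, this holds iff $M(\alpha_0)^*\in S(P_\Psi^*)$. Every body of $P_\Psi^*$ has at most three atoms or is a copy of a body of $W$. ∎

Theorems 1, 2 and 4 also hold, with the same proofs, for semantics defined only on disjunction-free programs. None of the four principles beyond (O1) and (O2) can be omitted from Theorem 4, unless PSPACE $=\Sigma^P_2$.

**Proposition 3.** *For each of (O3)–(O6), there is a semantics that satisfies the other five principles, exceeds FLP, and has existence and checking problems in $\Sigma^P_2$.*

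*Proof.* For (O6) take SFLP, for (O5) the supported models, and for (O4) the subset-minimal models. The remaining principles follow directly from the definitions.

For (O3) take $S(P)=FLP(P)\cup\{I\in CH(P)\mid |I|\le2\}$. It inherits (O1), (O2) and (O4) from $FLP$ and $CH$, and satisfies (O5) because $S(P)\subseteq CH(P)$. For (O6), FLP answer sets persist. A chain answer set of size at most two leaves a chain answer set inside it, again of size at most two.

All four semantics exceed FLP on $P_1$, and checking is in coNP for each. ∎

Hardness also follows directly from the intuition that motivated SFLP, without (O1)–(O3) or (O6). For disjunction-free $P$, let $T(P)$ be the set of head atoms of the rules whose bodies are true in $\emptyset$. Call $P$ *immediate* if $T(P)$ confirms $P$. Such a program reaches a fixpoint in one step, and all its rules fire there. Programs $P_1$, $P_2$ and $P_3$ are immediate.

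**Theorem 5.** *Let $S$ be a semantics satisfying (O4) and (O5), such that $S(P)$ contains a subset of $T(P)$ for every immediate $P$. Then existence and checking for $S$ are PSPACE-hard, already for disjunction-free programs whose bodies are conjunctions of literals or of the form $u\equiv v$.*

*Proof.* Define $P^*$ using $W,U,L,d$ from Example 2, and let $P$ be disjunction-free. In the proof of Theorem 1, the assumption $U\in S(W)$ and the principles (O1)–(O3) and (O6) serve only to establish $(*)$.

Here $Q'$ is disjunction-free and confirmed by $I^*$, so $T(Q')\subseteq I^*$. The facts and the rules of $W_p$ for $p\in I$ have true bodies in $\emptyset$, so $T(Q')=I^*$. Thus $Q'$ is immediate, and $(*)$ holds by assumption. Now argue as for Theorem 4, using $u\equiv v$ for $\langle u,v\rangle$. ∎

Finally, we determine how the complexity of the chain semantics grows with the number of non-convex generalized atoms. A *$k$-program* is a program given with at most $k$ designated generalized atoms, such that all its other bodies are convex. A designated atom may be the body of many rules.

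**Theorem 6.** *Fix $k\geq1$. Deciding $CH(P)\neq\emptyset$ is $\Sigma^P_{k+2}$-complete for $k$-programs, and $\Sigma^P_{k+1}$-complete for disjunction-free $k$-programs.*

*Proof (membership).* Let $I\models P$ and $Q=P^I$. We claim that $I\notin CH(P)$ iff $Q$ has a model $J\subset I$ such that

- (i) all designated bodies of $Q$ are true in $J$, or
- (ii) some designated body of $Q$ is false in $J$, and $J\in CH(Q^J)$.

Necessity, and sufficiency of (ii), follow from Definition 2 and (O4). Assume (i). If $J\in CH(Q)$, we are done. Otherwise there is $K\subset J$ in $CH(Q^J)$. Each rule in $Q\setminus Q^J$ has a convex body that is true in $I$ and false in $J$, hence false in $K$. So $Q^K=(Q^J)^K$, and (O4) gives $K\in CH(Q)$. Thus $I\notin CH(P)$.

For $k=0$, condition (i) is vacuous, so checking is in coNP. Without disjunction it is in P. Indeed, the bodies of $Q$ are then monotone on the subsets of $I$, so the least model of $Q$ within $I$ can be computed by iteration.

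In case (ii), $Q^J$ is a $(k-1)$-program. By induction on $k$, checking is in $\Pi^P_{k+1}$, and in $\Pi^P_k$ without disjunction. Guessing $I$ gives the stated bounds. ∎

*Proof (hardness).* With disjunction, apply item 1 of Lemma 2 with $m=k+1$. The only non-convex bodies are those of the $k$ rules (6).

Without disjunction, let $m=k$ and take a new atom $e$. Let $V$ consist of $e$, the clock atoms, and the atoms $x,\bar x$ for the variables outside $X_0$. Over the atoms in use, call $K$ *bare* if $K\cap V=\emptyset$. Say that $K$ *has level $j$* if $K=M(\alpha)\cup\{e\}$ for a $j$-assignment $\alpha$.

For $1\le i<m$, let $A_i$ be true on the sets that are bare or have a level other than $i$. Let $A_m$ be true on the sets that are bare or have any level. These $m$ generalized atoms have circuits of polynomial size. The program consists of rules (1) and

$$\leftarrow{\sim}v\quad(v\in V),\qquad c_i\leftarrow A_i\quad(1\le i<m),\qquad e\leftarrow A_m .$$

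Its models are the sets of level $0$. Consider a chain whose members have levels $0,\dots,j$. The surviving rules are $e\leftarrow A_m$, the rules $c_i\leftarrow A_i$ with $j<i<m$, and the rules (1) that retain the chosen atoms for $X_0$. Let $K$ be a proper subset of the last member that retains these atoms. There are three cases.

- If $K$ is bare, it violates $e\leftarrow A_m$.
- If $K$ has a level $l$, then $l>j$ and its assignment extends the current one. For $l>j+1$ it violates $c_{j+1}\leftarrow A_{j+1}$. For $l=j+1$ it extends the chain.
- Otherwise all $A_i$ are false in $K$, and $K$ extends the chain. This extension is defeated, because it has a further extension by $K\setminus V$, which has none.

Only extensions to level $j+1$ can therefore be undefeated. The downward induction in Lemma 2 applies unchanged, and a chain answer set exists iff $\Psi_0$ is true. ∎

## Compilation

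Existence of FLP and SFLP answer sets is in $\Sigma^P_2$, by guessing $I$ and testing all its subsets. Standard disjunctive programs are a special case. Theorem 4 therefore limits even compilations that preserve nothing but the existence of answer sets.

**Corollary 2.** *Let $S$ be an orderly semantics that exceeds FLP, and let $\mathcal F\in\{FLP,SFLP\}$. Unless PSPACE $=\Sigma^P_2$, there is no polynomial-time map $\tau$ on programs such that, for all $P$, $S(P)\ne\emptyset$ iff $\mathcal F(\tau(P))\ne\emptyset$.*

For the chain semantics, Theorem 6 locates the boundary. Such a map exists for disjunction-free $1$-programs like $P_1$, since standard disjunctive programs are $\Sigma^P_2$-complete (Eiter and Gottlob 1995). It does not exist once disjunction or a second non-convex generalized atom is allowed, unless $\Sigma^P_3=\Sigma^P_2$.

For external atoms, the complexity assumption can be removed. An external source can normally be called but not inspected, so we model it as an unknown function $f:\{0,1\}^n\to\{0,1\}$.

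**Definition 7.** An *oracle program* $Q$ is a list of rules with fixed heads and body domains, where the truth values of the bodies may also depend on $f$. Fixing $f$ yields a program $Q[f]$. We say that $Q$ has *cost* $q$ if, for every interpretation, the truth values of all its bodies can be determined by at most $q$ adaptive calls to $f$ in total.

The target of a compilation may thus use disjunction, fresh atoms, and arbitrary generalized atoms with access to $f$. The compilation need not be modular or efficiently computable.

Our lower bound uses parity, following the method of Furst, Saxe, and Sipser (1984). It relies on this result of Paturi, Pudlák, and Zane (1999): *a CNF over $\nu$ variables with at most $w$ literals per clause has at most $2^{\nu-\nu/w}$ isolated solutions.* A solution is isolated if flipping any one variable falsifies the formula.

**Theorem 7.** *Let $S$ be an orderly semantics that exceeds FLP, and let $\mathcal F\in\{FLP,SFLP\}$. For every $n\ge1$ there is an oracle program $R_n$ of cost $1$, with $O(n)$ atoms and rules, that has the following property. If an oracle program $Q$ with $v$ atoms and cost $q$ satisfies*

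$$\mathcal F(Q[f])\ne\emptyset\iff S(R_n[f])\ne\emptyset\qquad\text{for all } f:\{0,1\}^n\to\{0,1\},$$

*then $q\,(v+1)\ge2^{n-1}$.*

*Proof.* We first construct $R_n$ so that $S(R_n[f])\neq\emptyset$ iff $f$ is *odd*, meaning that it takes the value $1$ an odd number of times.

Let $m=2n$. For $1\le i\le n$, put $X_{2i-2}=\{g_i\}$ and $X_{2i-1}=\{y_i\}$. Put $X_m=\{z_0,\dots,z_n,b_0,\dots,b_n\}$. Let $\varphi$ be a CNF of size $O(n)$ expressing

$$z_0=0,\qquad b_0=1,\qquad z_i=y_i,\qquad b_i=g_i\oplus(y_i\wedge b_{i-1})\qquad(1\le i\le n).$$

Let $E$ have domain $\{z_0,\dots,z_n,b_n\}$ and be true iff $z_0=1$ or $f(z_1,\dots,z_n)\neq b_n$. Then $D_E\models E$ for every $f$, and evaluating $E$ takes at most one call. With the matrix $\varphi\wedge\neg E$, the formula $\Psi_0$ says

$$\exists g_1\forall y_1\cdots\exists g_n\forall y_n:\ f(y_1,\dots,y_n)=b_n,$$

where $b_n$ is given by the recurrence above.

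For a bit string $\rho$, let $\pi(\rho)$ be the sum modulo 2 of $f$ over all inputs with prefix $\rho$. Once $g_1,y_1,\dots,g_i,y_i$ are fixed, the remaining formula is true iff $b_i=\pi(y_1\cdots y_i)$. This is clear for $i=n$. For $i<n$ and $\rho=y_1\cdots y_i$, the induction hypothesis requires a value $g_{i+1}$ with

$$g_{i+1}=\pi(\rho0)\quad\text{and}\quad g_{i+1}\oplus b_i=\pi(\rho1).$$

Such a value exists iff $b_i=\pi(\rho)$. Taking $i=0$ shows that $\Psi_0$ is true iff $f$ is odd.

Let $R_n=(P_\Psi\cup\{c_m\leftarrow E\})^*$. The rules added by Definition 6 do not depend on $f$. By item 2 of Lemma 2 and Theorem 1, $S(R_n[f])\ne\emptyset$ iff $f$ is odd.

Now let $Q$ be as in the statement. Then $q\ge1$, since oddness depends on $f$. Regard the $\nu=2^n$ values of $f$ as Boolean variables. For $I\subseteq At(Q)$, let

$$C_I=\{f\mid I\in\mathcal F(Q[f])\}.$$

Membership in $C_I$ is a conjunction of conditions: $I$ is a (supported) model of $Q[f]$, and each $J\subset I$ fails to be a (supported) model of $Q[f]^I$. Each condition depends only on the truth values of the bodies in at most two interpretations. It is thus computed by a decision tree of depth at most $2q$. Hence $C_I$ is defined by a CNF with at most $2q$ literals per clause.

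All members of $C_I$ are odd, so all are isolated solutions, and $|C_I|\le2^{\nu-\nu/(2q)}$. The $2^v$ sets $C_I$ cover all $2^{\nu-1}$ odd functions. Therefore $v+1\geq \nu/(2q)$, which is the claim. ∎

## Conclusion

We have shown that, among orderly semantics, there is no small step beyond FLP. One additional answer set yields a simulation of the chain semantics, PSPACE-hardness, and an exponential lower bound for black-box compilation. Under robustness it yields the chain semantics itself, and supportedness is lost. A repair that stays within $\Sigma^P_2$ must therefore give up one of the six principles, unless PSPACE $=\Sigma^P_2$. SFLP gives up weak persistence, and $P_3$ shows the consequence.

Characterizing a semantics by structural principles and program transformations follows Brass and Dix (1997), who did so for standard disjunctive programs. Principles (O5) and (O6) resemble internal and external stability in the sense of von Neumann and Morgenstern (1944). The induction in Theorem 1 parallels their uniqueness argument for acyclic relations, once the switches have made (O6) applicable to every model. The proof of (O3) for chains is the familiar analysis of selective sums of games (Conway 1976). Tasharrofi (2012) obtains PSPACE-completeness for a different semantics, which restricts equilibrium models by intuitionistic provability.

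Two questions remain open. First, Theorem 5 shows that, under (O4) and (O5), it is expensive to give answer sets to all immediate programs in the sense stated there. It would be useful to find natural subclasses, such as restricted coordination games, that can be handled within $\Sigma^P_2$. Second, the disjunction-free lower bound in Theorem 6 uses generalized atoms built from the input formula. We do not know whether standard aggregates give the same hierarchy.
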